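# Conditions for strong and linear convergence of a projection method for nonlinear inverse problems with sparsity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-adaptive projection method of Han, Jia, Song and Wang (2016) for minimizing $\|F(x)-y\|^2$ over an $\ell_1$ ball in $\ell_2$, under their weak continuity and Lipschitz assumptions. Their main theorem asserts that a subsequence of the iterates converges in norm. We give two criteria for convergence of the whole sequence. First, for all data outside a Haar null set, the sequence converges in norm at a linear rate if, at one weak accumulation point, $F'$ has locally constant rank along the faces of the ball, and either the gradient of the misfit is nonzero or $F'$ has dense range. Second, for attainable data, the sequence converges in norm under the tangential cone condition with any constant less than one. Some additional hypothesis is unavoidable: we construct a smooth operator that satisfies the original assumptions and for which no subsequence converges in norm.

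## 1. Introduction

Let $\mathcal F:X\to Y$ be a nonlinear operator between real separable Hilbert spaces. We wish to solve the possibly ill-posed equation

$$\mathcal F(f)=y \tag{1}$$

when $f$ is expected to have few significant coefficients in a frame $\{\phi_\lambda\}_{\lambda\in\mathbb N}$. Write $F(x):=\mathcal F(\sum_\lambda x_\lambda\phi_\lambda)$. One way to promote sparsity is to penalize $\|x\|_1$, which leads to iterated soft shrinkage [5, 18]. Another is to solve

$$\min_{x\in B_R}D(x),\qquad D(x):=\|F(x)-y\|^2,\quad B_R:=\{x\in\ell_2:\|x\|_1\le R\}. \tag{2}$$

Daubechies, Fornasier and Loris [6] treated (2) for linear $F$ by gradient steps followed by the projection $P_R$ onto $B_R$. For nonlinear $F$, Teschke and Borries [20] introduced the implicit iteration

$$x^{n+1}=P_R\big(x^n+\alpha_nF'(x^{n+1})^*(y-F(x^n))\big), \tag{3}$$

and Han, Jia, Song and Wang [10] equipped it with a self-adaptive rule for $\alpha_n$. The analysis in [10] rests on the following conditions, **which we assume throughout**.

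**(A1)** If $x^n\rightharpoonup x$ in $B_R$, then $F(x^n)\to F(x)$ and $F'(x^n)^*u\to F'(x)^*u$ for every $u\in Y$.

**(A2)** $F$ is Fréchet differentiable on an open convex set $\Omega\supset B_R$, and $\|F'(x)-F'(x')\|\le L\|x-x'\|$ on $\Omega$.

These are conditions (8)–(10) of [10], the first two being read for weakly convergent sequences, as they are used there. The main result [10, Theorem 3.3] states that each weak accumulation point is the norm limit of a subsequence. It gives neither convergence of the sequence itself nor a rate.

More is known in related settings. For linear $F$, the whole sequence converges in norm if $\nabla D$ does not vanish at the minimizers [6], and iterated soft shrinkage converges linearly [3, 9]. In finite dimensions, bounded descent sequences converge when a Kurdyka–Łojasiewicz inequality is available, for instance for semi-algebraic objectives [1]. Nondegeneracy of finite-dimensional problems under generic perturbations of the objective and the constraints is studied in [19, 7]. For nonlinear ill-posed problems with a general convex constraint, Kaltenbacher and Huynh [14] prove weak convergence of the projected gradient method under a condition related to the tangential cone condition of [11]. To our knowledge, none of the existing results yields norm convergence of the whole sequence (3) for nonlinear ill-posed problems.

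We leave the method of [10] unchanged and prove the following.

- **Linear convergence for almost all data (Theorem 3.4).** Let $y$ lie outside a Haar null set depending only on $F$ and $R$. Suppose that, at one weak accumulation point $x^*$, the derivative has locally constant rank along the faces of $B_R$, and that $\nabla D(x^*)\ne0$ or $F'(x^*)$ has dense range. Then the whole sequence converges linearly. If $\nabla D(x^*)\neq0$, the convergence holds in $\ell_1$ and the supports eventually lie in a fixed finite set. If the rank and range conditions hold on all of $B_R$, then $O(\log(1/\varepsilon))$ iterations suffice to reach an $\varepsilon$-stationary point, uniformly in the initial point (Corollary 3.5).
- **Strong convergence for attainable data (Theorem 3.7).** If $y\in F(B_R)$ and the tangential cone condition holds with any constant $\eta<1$, the whole sequence converges in norm to a solution. For noisy data, the iterates stopped by the discrepancy principle converge in norm along subsequences as the noise level vanishes.
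- **A counterexample (Theorem 4.1).** Under (A1) and (A2) alone, Theorem 3.3 of [10] is false. Its proof assumes that the projection is active in the limit. The conclusion is correct when $\|x^*\|_1=R$ (Lemma 3.2), but it can fail otherwise.

Section 2 collects the geometric and measure-theoretic tools. Section 3 states the algorithm and establishes weak and strong convergence. Section 4 contains an application and the counterexample, and Section 5 draws conclusions.

## 2. Preliminaries

We write $\|\cdot\|$ for Hilbert space and operator norms, and $e_\lambda$ for the unit vectors of $\ell_2$. The set $B_R$ is weakly compact and its weak topology is metrizable. By (A2) there is $M>0$ with $\|F'\|\le M$ on $B_R$. For $x\in B_R$ put

$$g(x):=F'(x)^*(y-F(x))=-\tfrac12\nabla D(x),$$

$$N(x):=\{\nu\in\ell_2:\langle\nu,w-x\rangle\le0\ \text{ for all }w\in B_R\},\qquad \sigma(x):=\operatorname{dist}(g(x),N(x)).$$

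The formula for $g$ is also used on $\Omega$. A point $x$ is *stationary* if $\sigma(x)=0$, and *$\varepsilon$-stationary* if $\sigma(x)\le\varepsilon$. The projection $P_R$ is nonexpansive, and $x=P_R(u)$ if and only if $u-x\in N(x)$. By (A1), the maps $F$, $D$ and $g$ are continuous from the weak topology of $B_R$ to the norm topology. In particular, $F(B_R)$ is compact.

By a *face* we mean a simplex $\Delta=\operatorname{conv}\{Rs_\lambda e_\lambda:\lambda\in I\}$, where $I$ is finite and nonempty and $s_\lambda=\pm1$. There are countably many faces. Let $E_\Delta$ be the affine hull of $\Delta$, let $T_\Delta$ be the subspace parallel to it, and let $\Pi_\Delta$ be the orthogonal projection onto $T_\Delta$. Each $\nu\in\ell_2\setminus\{0\}$ determines the face

$$\Delta(\nu):=\operatorname{conv}\{R\operatorname{sgn}(\nu_\lambda)e_\lambda:|\nu_\lambda|=\|\nu\|_\infty\}.$$

The finiteness of such index sets is also the basis of [6, Lemma 5.5] and [9].

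**Lemma 2.1.** *Let $x\in B_R$ and $\nu\in\ell_2$.*

1. *We have $\nu\in N(x)$ if and only if $\langle\nu,x\rangle=R\|\nu\|_\infty$. For $\nu\ne0$ this is equivalent to $x\in\Delta(\nu)$, and $\nu\perp T_{\Delta(\nu)}$.*
2. *If $\nu\neq0$, there is $\varepsilon>0$ such that $\|\nu'-\nu\|<2\varepsilon$ implies $\nu'\ne0$ and $\Delta(\nu')\subset\Delta(\nu)$.*
3. *If $x^n\rightharpoonup x$ in $B_R$ and $\|x\|_1=R$, then $\|x^n-x\|_1\to0$.*

*Proof.* The maximum of $\langle\nu,\cdot\rangle$ on $B_R$ is $R\|\nu\|_\infty$. For $\nu\ne0$ it is attained exactly on $\Delta(\nu)$. This proves 1.

Since $\nu_\lambda\to0$, there is a positive gap between $\|\nu\|_\infty$ and the supremum of those $|\nu_\lambda|$ that are smaller. Assertion 2 holds with $4\varepsilon$ equal to this gap.

Finally, $|x^n_\lambda|-|x^n_\lambda-x_\lambda|$ tends to $|x_\lambda|$ and is bounded by it in modulus. By dominated convergence, $\|x^n\|_1-\|x^n-x\|_1\to R$, which gives 3. ∎

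**Definition.** A point $\bar x\in B_R$ is *regular* if, for each face $\Delta$ containing $\bar x$, the rank of $F'(x)|_{T_\Delta}$ is constant for $x\in E_\Delta$ near $\bar x$.

Points that lie on no face are regular. So is every point at which $F'$ is injective on finitely supported sequences, which is the finite basis injectivity property of [3]. If $\ker F'(x)$ is independent of $x\in\Omega$, all points are regular. This is the case whenever $\mathcal F'$ is everywhere injective, however redundant the frame.

A universally measurable set $Z\subset Y$ is *Haar null* if some Borel probability measure vanishes on all its translates. It is *Gaussian null* if every nondegenerate Gaussian measure, of arbitrary mean, vanishes on it. Gaussian null sets are thus Haar null. We use the following facts [4, 13]. Countable unions of Haar null sets are Haar null and have dense complement. In finite dimensions, Haar null means Lebesgue null. In infinite dimensions, compact sets are Haar null.

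The next lemma is a consequence of the standard Lipschitz version of Sard's theorem.

**Lemma 2.2.** *Let $O\subset\mathbb R^k$ be open, and let $\varphi:O\to\mathbb R$ have a locally Lipschitz gradient. Put $\varphi_s(t):=\varphi(t)-\langle s,t\rangle$. For almost every $s\in\mathbb R^k$ and every $\bar t\in O$, there is $C$ such that*

$$|\varphi_s(t)-\varphi_s(\bar t)|\le C\|\nabla\varphi_s(t)\|^2\quad\text{for $t$ near $\bar t$}.$$

*Proof.* Let $A$ be the set where $\nabla\varphi$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula [8, Chapter 3], the measure of $\nabla\varphi(A)$ is at most $\int_A|\det\nabla^2\varphi|=0$.

Let $s\notin\nabla\varphi(A)$. If $\nabla\varphi(\bar t)\ne s$, the claim follows by continuity. Otherwise $\bar t\notin A$, so $\|\nabla\varphi_s(t)\|\ge c\|t-\bar t\|$ near $\bar t$ for some $c>0$. Since also $|\varphi_s(t)-\varphi_s(\bar t)|=O(\|t-\bar t\|^2)$, the claim follows. ∎

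We now vary the data. The model for the argument is the classical fact that the squared distance from almost every point is a Morse function on a smooth submanifold [16, §6].

**Lemma 2.3.** *There is a Gaussian null set $Z\subset Y$, depending only on $F$ and $R$, such that the following hold for every $y\notin Z$, every regular point $\bar x$ and every face $\Delta\ni\bar x$.*

1. *There is $C$ such that*
$$|D(x)-D(\bar x)|\le C\|\Pi_\Delta g(x)\|^2\quad\text{for $x\in E_\Delta$ near $\bar x$}. \tag{4}$$
2. *If $\dim Y<\infty$ and $F(\bar x)=y$, then $F'(\bar x)T_\Delta=Y$.*

*Proof.* It suffices to treat one face $\Delta$, of dimension $d$. Let $V_\Delta$ be the relatively open subset of $E_\Delta\cap\Omega$ on which the rank of $F'|_{T_\Delta}$ is locally constant. For relatively open $V\subset V_\Delta$, let $Z(V)$ be the set of $y$ for which assertion 1 fails at some $\bar x\in V$.

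Failure at $(y,\bar x)$ means that, for every $m\in\mathbb N$, some $x\in E_\Delta\cap\Omega$ with $\|x-\bar x\|<1/m$ violates the inequality in (4) with $C=m$. These pairs form a $G_\delta$ set. Its projection $Z(V)$ is analytic, hence universally measurable [15, Theorem 21.10].

Fix a nondegenerate Gaussian measure on $Y$ and an orthonormal basis $\{u_j\}$ of eigenvectors of its covariance. The coordinates $\langle y,u_j\rangle$ are then independent and have densities. By the Lindelöf property, it is enough to show that each $x_0\in V_\Delta$ has a neighborhood $V$ for which $Z(V)$ has measure zero.

Let $k$ be the rank at $x_0$. If $k=0$, then $F$ is constant on a neighborhood $V$ and $Z(V)$ is empty. If $k\ge1$, the functionals $\langle F'(x_0)\,\cdot\,,u_j\rangle$ on $T_\Delta$ span a space of dimension $k$. Select $k$ independent ones, and let $U:\mathbb R^k\to Y$ be the isometry whose columns are the corresponding $u_j$. Then $p:=U^*F|_{V_\Delta}$ has a surjective derivative at $x_0$.

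Choose an affine map $\pi:E_\Delta\to\mathbb R^{d-k}$ such that $(p,\pi)$ has an invertible derivative at $x_0$. This map sends a neighborhood $V$, on which the rank equals $k$, diffeomorphically onto a product of balls $O\times O'$. Its inverse has a locally Lipschitz derivative. On $V$ we have $\ker F'(x)|_{T_\Delta}\subset\ker p'(x)$. Both spaces have dimension $d-k$, so they coincide. In the new coordinates $F$ is therefore independent of the second variable. Thus $F=G\circ p$ on $V$, where $G:O\to Y$ has a locally Lipschitz derivative.

Write $y=y_0+Us$ with $U^*y_0=0$, and put $\varphi(t):=\|G(t)-y_0\|^2$. For $x\in V$,

$$D(x)=\varphi_{2s}(p(x))+\|s\|^2,\qquad -2\Pi_\Delta g(x)=p'(x)^*\nabla\varphi_{2s}(p(x)).$$

The operators $p'(x)^*$ are bounded below, locally uniformly in $x$. By Lemma 2.2, for each $y_0$ we have $y_0+Us\notin Z(V)$ for almost every $s$. Fubini's theorem shows that $Z(V)$ has measure zero. Hence $Z(V_\Delta)$ is Gaussian null.

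If $\dim Y<\infty$, we also include in $Z$ the image under $F$ of the open part of $V_\Delta$ where the rank is less than $\dim Y$. This image is $\sigma$-compact. It is covered by countably many points and sets $G(O)$ with $\dim O<\dim Y$, so it is Lebesgue null. This gives assertion 2. ∎

## 3. The algorithm and its convergence

We first recall the method of [10] and its descent properties. We then examine its weak accumulation points and prove the two main theorems.

### 3.1. Algorithm description and properties

For $\alpha>0$ and $x\in B_R$, define

$$\Phi_\alpha(w,x):=D(w)-\|F(w)-F(x)\|^2+\alpha^{-1}\|w-x\|^2 .$$

By (A1), $\Phi_\alpha(\cdot,x)$ attains its minimum on $B_R$. Every minimizer satisfies the optimality condition

$$w=P_R\big(x+\alpha F'(w)^*(y-F(x))\big). \tag{5}$$

If $\alpha L\sqrt{D(x)}<1$, as assumed in [10, Lemma 2.4], the right side of (5) is a contraction in $w$. The minimizer is then the unique solution of (5).

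**Algorithm 3.1** (the self-adaptive projection method of [10]).

1. Choose $x^0\in B_R$, $\gamma_0>0$, $\delta,\mu,\rho\in(0,1)$ and a summable sequence $\tau_n\ge0$. Set $n=0$.
2. For $\alpha=\gamma_n,\mu\gamma_n,\mu^2\gamma_n,\dots$, compute a minimizer $w$ of $\Phi_\alpha(\cdot,x^n)$ on $B_R$, until
$$\alpha\|F(w)-F(x^n)\|^2\le(1-\delta)\|w-x^n\|^2. \tag{6}$$
Set $\alpha_n=\alpha$ and $x^{n+1}=w$.
3. If (6) also holds with $\rho$ in place of $1-\delta$, set $\gamma_{n+1}=(1+\tau_{n+1})\alpha_n$. Otherwise set $\gamma_{n+1}=\alpha_n$. Increase $n$ and return to step 2.

**Remark 1.** Our $\alpha_n$ is $\beta_{n+1}/r$ in the notation of [10]. We omit the stopping test because we study the infinite sequence.

Put $d_n:=\|x^{n+1}-x^n\|$ and $r_n:=y-F(x^n)$, and let

$$\underline\alpha:=\min\Big\{\gamma_0,\frac{\mu(1-\delta)}{M^2}\Big\},\quad \bar\alpha:=\gamma_0\prod_n(1+\tau_n),\quad c_0:=\frac{\delta}{\bar\alpha},\quad c_1:=M^2+\frac1{\underline\alpha}.$$

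The following estimates are essentially those of [10, Section 3.1].

**Lemma 3.1.** *The iterates satisfy (3), with $\underline\alpha\le\alpha_n\le\bar\alpha$. There are $\nu^{n+1}\in N(x^{n+1})$ such that*

$$x^{n+1}-x^n=\alpha_n\big(F'(x^{n+1})^*r_n-\nu^{n+1}\big). \tag{7}$$

*Moreover,*

$$c_0d_n^2\le D(x^n)-D(x^{n+1}),\qquad \sigma(x^{n+1})\le c_1d_n. \tag{8}$$

*In particular, $d_n\to0$ and $\sigma(x^n)\to0$.*

*Proof.* Test (6) is passed whenever $\alpha M^2\le1-\delta$, and the bounds on $\alpha_n$ follow by induction. Equation (5) gives (3) and (7). The inequality $\Phi_{\alpha_n}(x^{n+1},x^n)\le\Phi_{\alpha_n}(x^n,x^n)=D(x^n)$ and (6) give the first part of (8). The second follows from

$$\|g(x^{n+1})-\nu^{n+1}\|\le M\|r_{n+1}-r_n\|+d_n/\alpha_n\le c_1d_n.\qquad∎$$

### 3.2. Weak convergence

By Lemma 3.1, the next result applies to every weakly convergent subsequence of $\{x^n\}$.

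**Lemma 3.2.** *Let $z^j\rightharpoonup x^*$ in $B_R$ and $\sigma(z^j)\to0$. Then $x^*$ is stationary. If $\|x^*\|_1=R$, then $\|z^j-x^*\|_1\to0$. If $g(x^*)\neq0$, then $x^*$ and all but finitely many $z^j$ lie in the face $\Delta(g(x^*))$.*

*Proof.* Choose $\xi^j\in N(z^j)$ with $\|\xi^j-g(z^j)\|=\sigma(z^j)$. Then $\xi^j\to g(x^*)$ in norm. Passing to the limit in $\langle\xi^j,w-z^j\rangle\le0$ gives $g(x^*)\in N(x^*)$. The remaining assertions follow from Lemma 2.1. ∎

### 3.3. Strong convergence

We begin with a Łojasiewicz inequality. It must hold on a *weak* neighborhood, because norm accumulation points are not yet known to exist.

**Lemma 3.3.** *Let $y\notin Z$, and let $x^*$ be a regular stationary point. Suppose that $g(x^*)\ne0$, or that $\dim Y<\infty$ and $F'(x^*)$ is surjective. Then there are $C>0$ and a weak neighborhood $W$ of $x^*$ in $B_R$ such that*

$$|D(x)-D(x^*)|\le C\sigma(x)^2\quad\text{for all }x\in W. \tag{9}$$

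*Proof.* *Case 1: $g(x^*)\ne0$.* Let $\Delta^*:=\Delta(g(x^*))$, and take $\varepsilon$ from Lemma 2.1 for $\nu=g(x^*)$. The simplex $\Delta^*$ has finitely many subfaces, and its weak and norm topologies agree. By Lemma 2.3 we can choose $W$ with the following properties:

- on $W$ we have $\|g(x)-g(x^*)\|<\varepsilon$ and $|D(x)-D(x^*)|\le1$;
- $W$ meets only those subfaces $\Delta\subset\Delta^*$ that contain $x^*$;
- for each such $\Delta$, the inequality in (4), with $\bar x=x^*$, holds on $W\cap\Delta$ with a common constant $C\ge\varepsilon^{-2}$.

Let $x\in W$. If $\sigma(x)\ge\varepsilon$, then (9) is clear. Otherwise, the point $\nu\in N(x)$ nearest to $g(x)$ satisfies $\|\nu-g(x^*)\|<2\varepsilon$. Lemma 2.1 gives $x\in\Delta:=\Delta(\nu)\subset\Delta^*$ and $\Pi_\Delta\nu=0$. Hence $\|\Pi_\Delta g(x)\|\le\sigma(x)$, and (4) gives (9).

*Case 2: $g(x^*)=0$.* Now $\dim Y<\infty$ and $A:=F'(x^*)$ is surjective, so $F(x^*)=y$. We claim that $0$ is an interior point of the convex set $A(B_R-x^*)$. If not, a supporting hyperplane gives $\xi\ne0$ with $\nu:=A^*\xi\in N(x^*)$. Since $\nu\ne0$, Lemma 2.1 yields $x^*\in\Delta(\nu)$ and $\xi\perp AT_{\Delta(\nu)}$. This contradicts assertion 2 of Lemma 2.3.

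Thus $A(B_R-x^*)$ contains a closed ball of radius $2c>0$ about $0$. As $\dim Y<\infty$, (A1) makes $F'$ continuous from the weak topology to the operator norm. We may therefore choose $W$ such that

$$2R\|F'(x)-A\|+\|A(x-x^*)\|\le c\quad\text{on }W.$$

Let $x\in W$ with $u:=y-F(x)\ne0$, and take $w\in B_R$ with $A(w-x^*)=2cu/\|u\|$. Then $\|F'(x)(w-x)-A(w-x^*)\|\le c$. For every $\nu\in N(x)$ it follows that

$$c\|u\|\le\langle g(x),w-x\rangle\le\langle g(x)-\nu,w-x\rangle\le2R\|g(x)-\nu\|.$$

Hence $D(x)\le(2R/c)^2\sigma(x)^2$, which is (9). ∎

Define the Haar null set

$$Z_1:=Z\quad\text{if }\dim Y<\infty,\qquad Z_1:=Z\cup F(B_R)\quad\text{if }\dim Y=\infty .$$

**Theorem 3.4.** *Assume (A1) and (A2). Let $\{x^n\}$ be generated by Algorithm 3.1, and suppose that it has a regular weak accumulation point $x^*$.*

*(a) If $y\notin Z$ and $\nabla D(x^*)\ne0$, there are $C>0$ and $q\in(0,1)$ such that*
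$$\|x^n-x^*\|_1\le Cq^n\quad\text{for all }n.$$
*For all large $n$, the support of $x^n$ lies in the finite set $\{\lambda:|g(x^*)_\lambda|=\|g(x^*)\|_\infty\}$.*

*(b) If $y\notin Z_1$ and $F'(x^*)$ has dense range, there are $C>0$ and $q\in(0,1)$ such that $\|x^n-x^*\|\le Cq^n$ for all $n$. If moreover $\dim Y=\infty$, all conclusions of (a) hold.*

*Proof.* By Lemma 3.2, $x^*$ is stationary. If $F'(x^*)$ has dense range and $g(x^*)=0$, then $y=F(x^*)$. So for $\dim Y=\infty$, case (b) is contained in case (a). In all cases Lemma 3.3 applies.

We use the trapping argument familiar from [1], here in the weak topology. The numbers $a_n:=D(x^n)-D(x^*)$ decrease to $0$, and (8) gives $d_n\le\sqrt{a_n/c_0}$. If $x^{n+1}\in W$, then (8) and (9) imply $a_{n+1}\le K(a_n-a_{n+1})$, where $K:=Cc_1^2/c_0$. That is,

$$a_{n+1}\le q^2a_n,\qquad q:=\sqrt{K/(K+1)}. \tag{10}$$

There are unit vectors $v_1,\dots,v_l$ and $\varepsilon>0$ such that $W$ contains every $x\in B_R$ with $\max_i|\langle x-x^*,v_i\rangle|<2\varepsilon$. Choose $m$ with

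$$\max_i|\langle x^m-x^*,v_i\rangle|<\varepsilon,\qquad \sqrt{a_m/c_0}<(1-q)\varepsilon .$$

Suppose that $x^m,\dots,x^n\in W$. By (10), $d_k\le q^{k-m}\sqrt{a_m/c_0}$ for $m\le k\le n$. Thus $\|x^{n+1}-x^m\|<\varepsilon$, and so $x^{n+1}\in W$. By induction, the bound on $d_k$ holds for all $k\ge m$. The sequence therefore converges in norm at the rate $O(q^n)$, and its limit must be $x^*$.

If $g(x^*)\ne0$, Lemma 3.2 applied to the whole sequence shows that $x^n\in\Delta(g(x^*))$ for all large $n$. On the finite-dimensional span of this face, the $\ell_1$ and $\ell_2$ norms are equivalent. ∎

**Remark 2.** We compare Theorem 3.4 with earlier results.

- The condition $\nabla D(x^*)\neq0$ is the standing assumption of [6], and it corresponds to the case treated in the proof in [10]. Part (b) does not assume it.
- No convexity, second derivative, cone condition, source condition or Łojasiewicz inequality is assumed.
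- The exceptional sets do not depend on the initial point or on the parameters of the algorithm.
- If $y$ is any fixed vector plus nondegenerate Gaussian noise in $Y$, then $y\notin Z$ almost surely.

When the hypotheses hold on the whole ball, the estimates become uniform in the initial point.

**Corollary 3.5.** *Suppose that every $x\in B_R$ is regular and that $F'(x)$ has dense range for every $x\in B_R$. Fix $y\notin Z_1$ and the parameters of Algorithm 3.1. There are $q\in(0,1)$ and $C>0$, independent of $x^0$, such that every run converges in norm to a stationary point $x^*$ and satisfies*

$$\limsup_{n\to\infty}\|x^n-x^*\|^{1/n}\le q,\qquad \#\{n:\sigma(x^{n+1})>\varepsilon\}\le C\log(1/\varepsilon)\quad(0<\varepsilon\le\tfrac12).$$

*Proof.* Convergence follows from Theorem 3.4. Every point of $B_R$ has a weak neighborhood on which an inequality of the form (9) holds. For stationary points this is Lemma 3.3. Near any other point, $\sigma$ is bounded away from zero by Lemma 3.2.

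By weak compactness, there are a finite set $\mathcal V\subset\mathbb R$ and $C'>0$ such that $\varrho(D(x))\le C'\sigma(x)^2$ on $B_R$, where $\varrho(t):=\operatorname{dist}(t,\mathcal V)$. Put $t_n:=D(x^n)$ and $K:=C'c_1^2/c_0$. By (8),

$$\varrho(t_{n+1})\le K(t_n-t_{n+1}).$$

Hence $D(x^*)\in\mathcal V$, and $\varrho(t_n)=t_n-D(x^*)$ for large $n$. So (10) eventually holds with this $K$, which proves the first estimate.

If $\sigma(x^{n+1})>\varepsilon$, then $t_n-t_{n+1}>c\varepsilon^2$, where $c:=c_0/c_1^2$. Since $\varrho\le(K+1)(t_n-t_{n+1})$ on $[t_{n+1},t_n]$, we get

$$\int_{t_{n+1}}^{t_n}\frac{dt}{\varrho(t)+c\varepsilon^2}\ge\frac1{K+2}.$$

The integral of the same function over $[0,\max_{B_R}D]$ is $O(\log(1/\varepsilon))$, because $\mathcal V$ is finite. Summing over these $n$ completes the proof. ∎

For comparison, (8) alone gives the count $O(\varepsilon^{-2})$.

If $\dim Y=\infty$, the set $Z_1$ contains all attainable data, so these need a different argument. Let $z\in B_R$ and $y^\dagger:=F(z)$. We use the tangential cone condition of [11],

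$$\|F(x')-F(x)-F'(x)(x'-x)\|\le\eta\|F(x')-F(x)\|\quad\text{for all }x,x'\in\mathcal B, \tag{11}$$

where $0\le\eta<1$ and

$$\mathcal B:=\{x\in B_R:\|x-z\|\le(1+2\bar\alpha M^2)\|x^0-z\|\}.$$

The Landweber analysis in [11] assumes $\eta<1/2$. Here the derivative is evaluated at the new iterate, and as a result test (6) suffices for every $\eta<1$, without knowledge of $\eta$.

**Lemma 3.6.** *Assume (11). Let $\|y-y^\dagger\|\le\varepsilon$ and $\kappa>2/(1-\eta)$, and put $c_2:=(1+\eta)(1-\eta-2/\kappa)>0$. If $\|r_k\|\ge\kappa\varepsilon$ for all $k\le n$, then $x^{n+1}\in\mathcal B$, and every $z'\in\mathcal B$ with $F(z')=y^\dagger$ satisfies*

$$\|x^{n+1}-z'\|^2+c_2\alpha_n\|r_n\|^2+2\alpha_n(R-\|z'\|_1)\|\nu^{n+1}\|_\infty\le\|x^n-z'\|^2. \tag{12}$$

*Proof.* By induction, using (12) with $z'=z$, we may assume that $\|x^n-z\|\le\|x^0-z\|$. Since $\varepsilon\le\|r_n\|/2$, we have $\|r_n\|\le2M\|x^n-z\|$. Also $d_n\le\bar\alpha M\|r_n\|$ by (3). Hence $x^{n+1}\in\mathcal B$.

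By (11), $F'(x^{n+1})(z'-x^{n+1})=r_{n+1}+u$ with $\|u\|\le\eta\|r_{n+1}\|+(1+\eta)\varepsilon$. From (7),

$$\|x^{n+1}-z'\|^2-\|x^n-z'\|^2=-d_n^2-2\alpha_n\langle r_n,r_{n+1}+u\rangle-2\alpha_n\langle\nu^{n+1},x^{n+1}-z'\rangle .$$

By Lemma 2.1, the last inner product is at least $(R-\|z'\|_1)\|\nu^{n+1}\|_\infty$. Furthermore,

$$\begin{aligned}
-2\langle r_n,r_{n+1}+u\rangle&\le\|r_n-r_{n+1}\|^2-\|r_n\|^2-\|r_{n+1}\|^2+2\eta\|r_n\|\|r_{n+1}\|+2(1+\eta)\varepsilon\|r_n\|\\
&\le\|r_n-r_{n+1}\|^2-(1-\eta^2)\|r_n\|^2+2(1+\eta)\varepsilon\|r_n\|\\
&\le\|r_n-r_{n+1}\|^2-c_2\|r_n\|^2 .
\end{aligned}$$

Finally, $\alpha_n\|r_n-r_{n+1}\|^2\le d_n^2$ by (6). Combining these relations gives (12). ∎

**Theorem 3.7.** *Assume (A1), (A2) and (11).*

*(a) For $y=y^\dagger$, the whole sequence $\{x^n\}$ converges in norm to a solution $x^*\in\mathcal B$ of $F(x)=y^\dagger$. If $\|x^*\|_1=R$, it converges in $\ell_1$.*

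*(b) Let $\|y_j-y^\dagger\|\le\varepsilon_j$, where $0<\varepsilon_j\to0$, and let $\kappa>2/(1-\eta)$. Let $x_j^n$ be the iterates for the data $y_j$, with the same initial point and parameters. Then there is a first index $n_j$ with $\|F(x_j^{n_j})-y_j\|\le\kappa\varepsilon_j$. Every subsequence of $\{x_j^{n_j}\}$ has a further subsequence that converges in norm to a solution of $F(x)=y^\dagger$ in $\mathcal B$.*

*Proof.* (a) Apply Lemma 3.6 with $\varepsilon=0$. All iterates lie in $\mathcal B$, and $\sum\alpha_n\|r_n\|^2<\infty$. Let $x^*$ be a weak accumulation point. It lies in $\mathcal B$ and is a solution by (A1). By (12), $\|x^n-x^*\|$ decreases to a limit $\vartheta\ge0$. If $\|x^*\|_1=R$, Lemma 2.1 gives first $\vartheta=0$ and then convergence in $\ell_1$.

Suppose that $\|x^*\|_1<R$. Then $B_R-x^*$ contains a negative multiple of itself, a weak symmetry of the kind used for gradient flows in [17]. Its effect here is that (12), with $z'=x^*$, gives $\sum\alpha_n\|\nu^{n+1}\|_\infty<\infty$. We combine this with the inner product estimate of [11].

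For $k<l$, condition (11) and the monotonicity of $\|r_n\|$ yield

$$\|F'(x^{k+1})(x^l-x^*)\|\le2\|r_l-r_{k+1}\|+2\|r_{k+1}\|\le6\|r_k\|.$$

Since $\|x^l-x^*\|_1\le2R$, equation (7) gives, for $l>n$,

$$|\langle x^l-x^n,x^l-x^*\rangle|\le b_n:=\sum_{k\ge n}\alpha_k\big(6\|r_k\|^2+2R\|\nu^{k+1}\|_\infty\big).$$

Thus $\|x^l-x^*\|^2\le b_n+\langle x^n-x^*,x^l-x^*\rangle$. Letting $l\to\infty$ along a subsequence that converges weakly to $x^*$, we obtain $\vartheta^2\le b_n$. As $b_n\to0$, it follows that $\vartheta=0$.

(b) By (12), each step before the stopping index reduces $\|x_j^n-z\|^2$ by at least $c_2\underline\alpha\kappa^2\varepsilon_j^2$. Hence $n_j$ is finite.

Continue each run beyond $n_j$. Given a subsequence of indices $j$, pass to a diagonal subsequence along which, for every $n$, the $n$-th step sizes converge to some $\alpha_n\in[\underline\alpha,\bar\alpha]$ and $x_j^n\rightharpoonup x^n$. By (A1),

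$$F'(x_j^{n+1})^*(y_j-F(x_j^n))\to F'(x^{n+1})^*(y^\dagger-F(x^n))$$

in norm. Induction on $n$ in (3) shows that $x_j^n\to x^n$ in norm. The limit sequence satisfies (3) and (6) for the data $y^\dagger$, and its residual norms are nonincreasing. Together with the step size bounds, these are the only properties of the iterates used in Lemma 3.6 and in (a). So $x^n$ converges in norm to a solution $x^*\in\mathcal B$.

If $n_j$ equals a fixed $n$ for infinitely many $j$, then $x_j^{n_j}\to x^n$ along these $j$, and $F(x^n)=y^\dagger$. Otherwise $n_j\to\infty$, and (12) gives

$$\limsup_j\|x_j^{n_j}-x^*\|\le\lim_j\|x_j^n-x^*\|=\|x^n-x^*\|$$

for every $n$. The right side tends to zero. ∎

## 4. Examples

We first exhibit a class of problems covered by Corollary 3.5. We then show that (A1) and (A2) do not by themselves imply strong convergence.

**Case 1. A memoryless nonlinearity followed by a linear measurement.** Let $X=H^1(0,1)$, and let $S^*:\ell_2\to X$ be the synthesis operator of any frame. Let $\psi:\mathbb R\to\mathbb R$ have a positive, locally Lipschitz derivative. Let $A:L^2(0,1)\to Y$ be bounded and injective with dense range. Put

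$$F(x):=A(\psi\circ S^*x),\qquad\text{so that}\quad F'(x)w=A\big((\psi'\circ S^*x)\,S^*w\big).$$

The map $f\mapsto\psi\circ f$ is differentiable on $C[0,1]$, with a derivative that is Lipschitz on bounded sets. The embedding $X\subset C[0,1]$ is compact. Hence (A1) and (A2) hold, with $\Omega$ a ball. Moreover, $\ker F'(x)=\ker S^*$ for every $x$. The range of $F'(x)$ is dense, because $S^*$ is onto $X$ and multiplication by $\psi'\circ S^*x$ is an isomorphism of $L^2(0,1)$.

Consequently, for each $R$ and all $y$ outside a Haar null set, Algorithm 3.1 converges linearly in $\ell_1$ to a finitely supported stationary point, from every initial point in $B_R$.

**Case 2. Failure of strong convergence.** The idea of an orbit that drifts through successive coordinates is familiar from Hundal's example for alternating projections [12]; see also [2]. We realize such an orbit exactly for iteration (3).

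**Theorem 4.1.** *Let $R\ge1$ and $\delta\in(0,1)$. There is a $C^\infty$ map $F:\ell_2\to\ell_2$ that satisfies (A1), and (A2) with $\Omega=\ell_2$, and has the following properties. We have $F(0)=0$, and $F'(0)$ is injective with dense range. For $y=0$, $\gamma_0=1$, $\tau_n=0$ and a suitable $x^0$, the iterates of Algorithm 3.1 satisfy*

$$x^n\rightharpoonup0,\qquad \|x^n\|\ge\tfrac12\quad\text{for all }n .$$

*In particular, no subsequence converges in norm.*

*Proof.* *Step 1: a curve.* Let $b$ be the convolution of $\max\{0,1-|t|\}$ with an even smooth probability density compactly supported in $(-1,1)$. Then $b\ge0$ is smooth and compactly supported in $(-2,2)$. The integer translates of the hat function reproduce affine functions, so

$$\sum_{j\in\mathbb Z}b(s-j)=1,\qquad\sum_{j\in\mathbb Z}j\,b(s-j)=s. \tag{13}$$

For $s\ge2$ put $\Gamma(s):=\sum_{j\ge1}b(s-j)e_j$. This vector has at most four nonzero entries and $\|\Gamma(s)\|_1=1$, so $\frac14\le\|\Gamma(s)\|^2\le1$. By (13), $\Gamma'(s)\ne0$. Clearly $\Gamma(s)\rightharpoonup0$ as $s\to\infty$.

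For small $\varepsilon>0$ let

$$\Theta(s)=(\theta_k(s))_{k\ge1}:=\varepsilon e^{-s}\,\Gamma(s)/\|\Gamma(s)\|.$$

This will be the value of $F$ at $\Gamma(s)$.

*Step 2: the increments.* For $s\ge3$ and $|h|\le1$ define

$$Q(s,h):=\int_0^1\Gamma'(s-th)\,dt,\qquad\omega(s,h):=\langle Q(s,h),\Gamma'(s)\rangle,$$

$$\omega_1(s,h):=-\varepsilon^{-2}e^{2s}\langle\Theta(s-h),\Theta'(s)\rangle .$$

The functions $\omega$ and $\omega_1$ are smooth, independent of $\varepsilon$, and 1-periodic in $s$. They satisfy $\omega(s,0)>0$ and $\omega_1(s,0)=1$. Hence, on some interval $|h|\le h_0<1$, the functions $\omega$, $\omega_1$ and $\partial_h(h\omega/\omega_1)$ are bounded below by a positive constant. The map $h\mapsto h\omega/\omega_1$ therefore has an inverse $H(s,\cdot)$ on a fixed neighborhood of $0$, and $H$ is smooth and 1-periodic in $s$.

For small $\varepsilon$, put

$$h(s):=H(s,\varepsilon^2e^{-2s})\in(0,1),\qquad a(s):=\frac{Q(s,h(s))}{\omega(s,h(s))}.$$

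For $h=h(s)$ we have $\langle\Theta(s-h),\Theta'(s)\rangle=-h\,\omega(s,h)$. Consequently,

$$\langle a(s),\Gamma'(s)\rangle=1,\qquad\langle\Theta(s-h(s)),\Theta'(s)\rangle\,a(s)=\Gamma(s-h(s))-\Gamma(s). \tag{14}$$

The entries $a_j(s)$ vanish for $j\ge s+2$. The map $a$ and each of its derivatives are bounded uniformly in $s$ and $\varepsilon$.

*Step 3: the operator.* Choose $\chi\in C_c^\infty((0,\infty))$ equal to $1$ near $[\frac14,1]$, and $\zeta\in C_c^\infty((-\frac14,\frac14))$ with $\zeta(0)=1$. Extend both by zero. Put

$$m_k(x):=\sum_{j\le k+4}x_j^2,\qquad l_k(x):=\sum_{j\le k+7}j\,x_j .$$

Set $f_k:=0$ for $k\le4$. For $k\ge5$, set

$$f_k(x):=\chi(m_k(x))\,\Big[\theta_k(t)+\theta_k'(t)\langle a(t),x-\Gamma(t)\rangle\Big]_{t=l_k(x)},$$

where the bracket is zero for $t\notin(k-2,k+2)$. Define $F:=\sum_{k\ge1}F_ke_k$ by

$$F_k(x):=f_k(x)+\varepsilon e^{-k}x_k\,\zeta(m_k(x)).$$

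Where the cutoffs are nonzero, the vector $(x_1,\dots,x_{k+4})$ is bounded in norm independently of $k$. The function $F_k$ depends only on this vector and on $l_k(x)$, and $\|\nabla l_k\|\le(k+7)^2$. Hence, for every $i\ge0$,

$$\sup_{x\in\ell_2}\|F_k^{(i)}(x)\|\le C_i\,\varepsilon\,(k+7)^{2i}e^{-k},$$

with $C_i$ independent of $k$ and $\varepsilon$. So $F$ is $C^\infty$, and $F$, $F'$ and $F''$ are uniformly $O(\varepsilon)$. This gives (A2). Both $F$ and $F'$ are uniform limits of continuous maps of finitely many coordinates, which gives (A1). Each $f_k$ vanishes near $0$, so $F(0)=0$ and $F'(0)=\varepsilon\operatorname{diag}(e^{-k})$.

*Step 4: values on the curve.* Let $s\ge6$. We claim that

$$f_k(\Gamma(s))=\theta_k(s),\qquad\nabla f_k(\Gamma(s))=\theta_k'(s)\,a(s). \tag{15}$$

For $k\le4$ all terms vanish. For $k\ge5$ there are three cases.

- If $s\le k+3$, then $m_k(\Gamma(s))=\|\Gamma(s)\|^2$, so $\chi\circ m_k=1$ near $\Gamma(s)$. Also $l_k(\Gamma(s))=s$ by (13). The $t$-derivative of the bracket at this point is $\theta_k'(s)(1-\langle a(s),\Gamma'(s)\rangle)=0$, and (15) follows.
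- If $k+3<s\le k+6$, then still $l_k(\Gamma(s))=s$, so the bracket vanishes near $\Gamma(s)$.
- If $s>k+6$, then $m_k(\Gamma(s))=0$, so $\chi\circ m_k$ vanishes near $\Gamma(s)$.

In the last two cases $\theta_k(s)=\theta_k'(s)=0$, and so (15) is proved.

The second term of $F_k$ vanishes near $\Gamma(s)$ if $s\le k+3$. It vanishes at $\Gamma(s)$ if $s>k+3$, since then $\Gamma_k(s)=0$. Hence $F(\Gamma(s))=\Theta(s)$ for $s\geq6$.

Now suppose that $s-h(s)\ge6$. If $\theta_k(s-h(s))\ne0$, then $s<k+3$, and therefore $\nabla F_k(\Gamma(s))=\theta_k'(s)a(s)$. With (14), this yields

$$F'(\Gamma(s))^*F(\Gamma(s-h(s)))=\Gamma(s-h(s))-\Gamma(s). \tag{16}$$

*Step 5: the orbit.* Let $s_0=6$. By the intermediate value theorem, there is $s_{n+1}\in(s_n,s_n+1)$ with $s_{n+1}-h(s_{n+1})=s_n$. Since $h$ is continuous and positive, $s_n\to\infty$. By (16), the points $x^n:=\Gamma(s_n)\in B_R$ satisfy (3) with $y=0$ and $\alpha_n=1$.

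Take $\varepsilon$ so small that $M^2\le1-\delta$ and $L\sup\|F\|<1$. Then (5) has a unique solution for $\alpha=1$, and this solution passes test (6). Thus $\{x^n\}$ is the sequence generated by Algorithm 3.1, and it has the stated properties. ∎

**Remark 3.** In Theorem 4.1 the weak limit $0$ is regular and $F'(0)$ has dense range. Hence the exceptional set cannot be removed from Theorem 3.4(b), and condition (11) cannot be removed from Theorem 3.7.

The range condition cannot be removed from Theorem 3.4(b) either. To see this, repeat the construction with $\theta_k(s):=\varepsilon e^{-s}b(s-k)$, and define $h(s)$ by $h\,\omega(s,h)=\varepsilon e^{-s}$. Let $F:=\sum_kf_k$, with values in $Y=\mathbb R$. Then (15) gives

$$F(x^n)=\varepsilon e^{-s_n},\qquad x^{n+1}=x^n-\nabla F(x^{n+1}).$$

For any $y\le-1$, this is (3) with the increasing step sizes $\alpha_n=(\varepsilon e^{-s_n}-y)^{-1}\le1$. Choose $\varepsilon$ so that $L<1$ and $M^2\le\min\{\rho,1-\delta\}$. Algorithm 3.1 then generates these iterates for $\gamma_0=\alpha_0$ and the summable sequence $\tau_{n+1}=\alpha_{n+1}/\alpha_n-1$. Thus strong convergence can fail for a whole half-line of data.

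## 5. Conclusions

Under (A1) and (A2), we have replaced the subsequential assertion of [10] by two theorems on the whole sequence. For data outside a Haar null set, convergence is linear once the sequence has a regular weak accumulation point at which the gradient is nonzero or the derivative has dense range. For attainable data, the tangential cone condition with any $\eta<1$ gives norm convergence and a regularization property. Theorem 4.1 shows that hypotheses beyond (A1) and (A2) are needed even to obtain a norm convergent subsequence.

The limit in Theorem 3.4 is stationary but need not be a global minimizer, and the convergence factor is not explicit. We have not determined how far the constant rank condition can be relaxed.
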